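# Robust pricing on airline networks: the worst-case cost of partial information

Claude

*Autonomous unpublished manuscript*

## Abstract

An airline selling cargo space seldom knows more about demand than a range, a median or a few moments. We determine how much revenue this can cost, in the worst case over all networks and numbers of sales periods. Capacity is divisible, and prices may change within a period. Demand in each period is a known function of price multiplied by a random factor $\varepsilon$, whose distribution is known only to lie in a convex set $\Psi$. Regret is the fraction of expected revenue lost against a seller who knows the joint distribution.

When the dependence between periods is unknown, the worst-case minimax regret is exactly $\sup_{F\in\Psi}E_F|\varepsilon-\mu_F|/(2\mu_F)$, where $\mu_F$ is the mean. A static plan attains this value. No adaptive policy improves on it over all networks, even if the marginals are known and, for a fixed $k$, any $k$ factors are independent. When all factors are independent, we determine the worst-case regret within a factor of four for every $\Psi$. If, in addition, each period sells one itinerary, we determine it exactly for a known range and median. With a known mean, or with a range and quantiles, one linear program computes the static plan.

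**Keywords** Robust pricing · Minimax regret · Network revenue management · Air cargo · Partial information

## 1 Introduction

Air cargo is sold over many booking periods. A shipment can occupy several flights, and it uses both weight and volume on each. Demand data are scarce, so an airline can estimate a few statistics of each period but little about how the periods move together. It therefore needs to know what such partial information guarantees, and which further statistic is worth collecting.

Feng, Zhao and Jiang (2021) study these questions for one capacity and two periods. Demand is multiplicative, and the airline minimizes its regret against an ideal decision-maker who knows the distribution. They give an algorithm for three kinds of information: a range, a range with a median, and a range with a mean under a symmetry approximation. The three are compared numerically.

In this study, we keep the multiplicative demand and the distribution-knowing benchmark, and allow any network, any horizon and any convex information set. We ask for the smallest relative regret that can be guaranteed on every instance. The answer is a function of the information alone, so it puts a value on each statistic.

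We make four contributions.

First, we find this function exactly when the dependence between periods is unknown (Theorem 1). It is the largest *Pietra index*, half the mean absolute deviation divided by the mean, among the distributions consistent with the information. The main step is a family of networks on which no adaptive policy does appreciably better than fixed sales limits. The construction works for every marginal distribution and survives $k$-wise independence for every finite $k$.

Second, we show that full independence changes the answer. Regret is then governed, within a factor of four, by a diameter of the information set (Theorem 2).

Third, for independent periods that each sell one itinerary, we find the exact regret under range and median information (Theorem 3). For a range $[1-v,1+v]$ with $v\le 1/2$, learning that the median is 1 roughly halves the regret, and learning that the mean is 1 is strictly better. Under unknown dependence, either statistic removes less than 7% of the regret.

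Fourth, we compute the static plan by linear programming for all the information structures of Feng et al., with no symmetry approximation (Theorem 4).

Section 2 reviews related work. Section 3 gives the model and the regret formulae, Sect. 4 the algorithm, and Sect. 5 numerical values. Section 6 concludes. Closed forms are in Appendix 1 and the longer proofs are in Appendix 2.

## 2 Literature review

Four streams of work are relevant: regret-based revenue management, fluid approximations, the value of demand information, and online algorithms.

In the first stream, Ball and Queyranne (2009) and Lan et al. (2008) derive optimal robust booking policies for a single leg. Chen et al. (2017) minimize the maximum regret of two-period pricing under interval demand. Perakis and Roels (2008) treat the newsvendor with moment, median and symmetry information. Perakis and Roels (2010) optimize open-loop controls on networks under polyhedral uncertainty. These studies solve a given instance, for a single resource or within a class of controls. We determine the guarantee available on all networks, with lower bounds against all policies.

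The fluid approximation replaces demand by its mean (Gallego and van Ryzin 1997). Using its solution as sales limits is classical (Cooper 2002), and the loss of that rule is an expected shortfall of the kind bounded by Scarf (1958). We do not claim this calculation, which gives our upper bound when the mean is known. The new point is that no other policy has a better guarantee. Jiang (2023) and Li et al. (2024) give policies for dependent demand whose joint law is known. Here that law is unknown.

On the value of information, Balseiro et al. (2023) consider an unknown horizon and obtain a competitive ratio logarithmic in its range. We allow a separate uncertain factor in each period. Jiang et al. (2020) bound regret by a Wasserstein forecast error plus a term that grows with the horizon, and Ao et al. (2026) study forecasts on a fixed network as the horizon grows. Cristi et al. (2026) show that distributions with the same moments can call for very different decisions. Our bounds do not depend on the network or the horizon, and they need no large-capacity assumption.

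Our proofs borrow several ideas. Combining the minimax principle with conditional expectations of a benchmark solution is developed as a general method by Kesselheim et al. (2026). Hiding the compatible requests along a randomly revealed path is a familiar lower-bound device; see Bartal et al. (2006). We add a rare branching probability and a random code, which together give the exact constant for a prescribed marginal. Limited independence is studied in selection problems by Caragiannis et al. (2021) and Dughmi et al. (2024), and we generate it as in Joffe (1974). The policy in Theorem 2 is robust dynamic programming (Iyengar 2005). To our knowledge, the regret characterizations below are new.

## 3 Model

### 3.1 Model setup

An *instance* has $I$ legs with positive capacities $c\in\mathbb R^I$ and $T$ periods. Weight and volume can be counted as separate legs. Period $t$ has a finite menu $\Phi_t$ of offers, such as prices or price vectors, and a random factor $\varepsilon_t\ge0$.

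Keeping offer $p$ open for a fraction $s$ of the period generates the volume $s\varepsilon_t$. A unit of this volume earns $r_{tp}\ge0$ and consumes a nonzero vector $a_{tp}\in\mathbb R^I_+$. At least one $r_{tp}$ is positive. The airline may switch offers or suspend sales, so the feasible volumes are

$$x\ge0,\qquad \sum_{p}x_{tp}\le\varepsilon_t\ \text{ for all }t,\qquad \sum_{t,p}a_{tp}x_{tp}\le c. \tag{1}$$

An instance is *single-itinerary* if $r_{tp}=p\,d_t(p)$ and $a_{tp}=d_t(p)A_t$, where $d_t$ is a nominal demand function and $A_t$ is the itinerary sold in period $t$. The demand model of Feng et al. (2021) is the case $I=1$, $T=2$.

The rate of requests reveals $\varepsilon_t$ when period $t$ opens. A *policy* therefore chooses $x_t$ from $\varepsilon_1,\dots,\varepsilon_t$ and private randomization, subject to (1). Let $\mathrm{Rev}_{\mathbb P}(x)$ be its expected revenue under the joint law $\mathbb P$. The ideal decision-maker knows $\mathbb P$, but not the future factors, and earns $\mathrm{OPT}(\mathbb P)=\sup_x\mathrm{Rev}_{\mathbb P}(x)$. The airline knows only the following.

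**Assumption 1** The law of each $\varepsilon_t$ belongs to a nonempty convex set $\Psi$ of distributions on $[0,\infty)$ with finite positive means. The laws may differ between periods.

**Assumption 2** Any $k$ or fewer factors are independent. Here $k=1$ imposes nothing, and $k=\infty$ means mutual independence.

Conditions on the range, moments and quantiles, and symmetry about a given point, all define convex sets. The *worst-case minimax regret* is

$$\mathcal R_k(\Psi)=\sup_{\text{instances}}\ \inf_x\ \sup_{\mathbb P}\left(1-\frac{\mathrm{Rev}_{\mathbb P}(x)}{\mathrm{OPT}(\mathbb P)}\right), \tag{2}$$

where $\mathbb P$ satisfies both assumptions. We write $\mathcal R^{\rm s}_k(\Psi)$ for the supremum over single-itinerary instances. Unlike Feng et al., we allow price changes within a period, and we use one relative regret for the whole horizon in place of nested absolute regrets.

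For a distribution $F$ with mean $\mu_F$, define

$$L_F(y)=E_F\min\{\varepsilon,y\},\qquad H(F)=1-\frac{L_F(\mu_F)}{\mu_F}=\frac{E_F|\varepsilon-\mu_F|}{2\mu_F}.$$

Put $H(\Psi)=\sup_{F\in\Psi}H(F)$ and $h(\theta)=(\sqrt\theta-1)/(\sqrt\theta+1)$, with $h(\infty)=1$.

### 3.2 Model structure analysis

Let $\mathrm{LP}(e)$ be the maximum revenue subject to (1) when $\varepsilon=e$. It is concave in $e$. Hence, with $\boldsymbol\mu$ the vector of means,

$$\mathrm{OPT}(\mathbb P)\le E\,\mathrm{LP}(\varepsilon)\le \mathrm{LP}(\boldsymbol\mu). \tag{3}$$

We use the minimax theorem of Fan (1953) in the following form. Let $\mathcal X$ be a compact convex subset of a Euclidean space and $\mathcal Y$ a convex set. If $f$ is continuous and concave on $\mathcal X$ and affine on $\mathcal Y$, then $\max_{\mathcal X}\inf_{\mathcal Y}f=\inf_{\mathcal Y}\max_{\mathcal X}f$.

#### 3.2.1 Pricing with unknown dependence

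A *static plan* consists of time shares $\sigma\ge0$ with $\sum_p\sigma_{tp}\le1$ and limits $y\ge0$ with $\sum a_{tp}y_{tp}\le c$. It sells $\min\{\sigma_{tp}\varepsilon_t,y_{tp}\}$ and needs no observation other than its own sales.

**Proposition 1** *Let $\alpha=1-H(\Psi)$. Every instance has a static plan and vectors $\lambda,\nu\ge0$ such that*

$$\nu_t+\lambda\cdot a_{tp}\ge\alpha r_{tp}\ \text{ for all }t,p,\qquad \sum_t\inf_{F\in\Psi}E_F\Big[\sum_p r_{tp}\min\{\sigma_{tp}\varepsilon,y_{tp}\}-\nu_t\varepsilon\Big]\ge\lambda\cdot c. \tag{4}$$

*For any $\alpha\ge0$, a plan satisfying (4) earns at least $\alpha\,\mathrm{LP}(\boldsymbol\mu)$ under Assumption 1.*

*Proof* Let $\mathcal D$ be the convex hull of the vertices of the polyhedron of $(\lambda,\nu)\ge0$ satisfying the first condition in (4). By duality, $\min_{\mathcal D}(\lambda\cdot c+\nu\cdot e)=\alpha\,\mathrm{LP}(e)$ for all $e\ge0$. Consider

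$$\sum_tE_{F_t}\Big[\sum_p r_{tp}\min\{\sigma_{tp}\varepsilon,y_{tp}\}-\nu_t\varepsilon\Big]-\lambda\cdot c.$$

This function is continuous and concave on the compact set of plans and points of $\mathcal D$. It is affine in $(F_t)\in\Psi^T$.

Given $(F_t)$, let $x$ solve $\mathrm{LP}(\boldsymbol\mu)$, and take $y=x$ and $\sigma_{tp}=x_{tp}/\mu_{F_t}$. This plan earns $\sum r_{tp}x_{tp}(1-H(F_t))\ge\alpha\,\mathrm{LP}(\boldsymbol\mu)$. With the minimizing $(\lambda,\nu)$, the function is therefore nonnegative, and Fan's theorem gives (4).

Conversely, (4) bounds the revenue below by $\lambda\cdot c+\nu\cdot\boldsymbol\mu$. This is at least $\alpha\,\mathrm{LP}(\boldsymbol\mu)$ by weak duality. $\square$

A static plan never reassigns unsold capacity, so adaptive policies might be expected to have a better guarantee. The next proposition rules this out.

**Proposition 2** *Let $F$ be a distribution on $[0,\infty)$ with finite mean $\mu>0$, let $k<\infty$, and let $\gamma>0$. There are an instance and a prior on finitely many joint laws with the following properties. Each period offers one product, with price 1 and nominal demand 1. Under each law, the factors have marginal $F$ and are $k$-wise independent. Moreover:*

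*(a) the prior average of $\mathrm{OPT}$ is at least $T(\mu-\gamma)$;*

*(b) the prior average of the revenue of any policy is at most $T(L_F(\mu)+\gamma)$;*

*(c) any allocation that respects the capacities sells at most $T(\mu+\gamma)$ in total.*

In the construction, the horizon is cut into blocks, and a few blocks are traps. The ideal decision-maker skips the traps and sells almost all other demand. The airline can recognize a trap only after it has ended. In a trap, sales in high-demand periods load a leg that has room for little more than mean demand. The airline must therefore treat nearly every block as a trap.

**Theorem 1** *For every $\Psi$ as in Assumption 1 and every finite $k$,*

$$\mathcal R_k(\Psi)=\mathcal R^{\rm s}_k(\Psi)=H(\Psi)=\sup_{F\in\Psi}\frac{E_F|\varepsilon-\mu_F|}{2\mu_F}.$$

*On every instance, some static plan has regret at most $H(\Psi)$.*

*Proof* Proposition 1 and (3) give the upper bound. For $F\in\Psi$, a policy with regret at most $1-\alpha$ on the instance of Proposition 2 satisfies $\alpha(\mu-\gamma)\le L_F(\mu)+\gamma$. Let $\gamma\to0$ and take the supremum over $F$. $\square$

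Table 2 in Appendix 1 evaluates $H(\Psi)$ for the usual kinds of information. Taking $\Psi=\{F\}$ shows that complete knowledge of the marginals still leaves the regret $H(F)$. The mean and the mean absolute deviation thus give the same worst-case guarantee as the entire marginal distribution.

#### 3.2.2 Pricing with independent factors

Under mutual independence, known marginals determine the joint law, so the regret vanishes. What matters now is how far apart the members of $\Psi$ can be. Define

$$\theta(\Psi)=\sup_{y>0}\ \sup_{F,G\in\Psi}\frac{L_F(y)}{L_G(y)}\in[1,\infty].$$

**Theorem 2** *For every $\Psi$ as in Assumption 1, with $\theta=\theta(\Psi)$,*

$$h(\theta)\le\mathcal R^{\rm s}_\infty(\Psi)\le\mathcal R_\infty(\Psi)\le\min\{H(\Psi),\,1-1/\theta\}\le4h(\theta).$$

If only a range $[l,u]$ with $l>0$ is known, then $\theta=u/l$ and $H(\Psi)=h(u/l)$. Independence is then of no help.

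Suppose the first $n$ moments are also known. By Jackson's theorem, a 1-Lipschitz function on $[l,u]$ lies within $C(u-l)/n$ of a polynomial of degree at most $n$, for an absolute constant $C$. Hence $|L_F-L_G|\le2C(u-l)/n$ on $\Psi$. Since $L_F(y)=y$ for $y\le l$ and $L_F(y)\ge l$ otherwise, the regret is at most $2C(u-l)/(nl)$ on every network. By Theorem 1, no such decay holds in general under $k$-wise independence.

#### 3.2.3 Pricing with independent factors and a median or a mean

For the statistics used by Feng et al., we can sharpen Theorem 2. Following their formulation, median $m$ means $F([m,u])=1/2$.

**Theorem 3** *(a) Let $0<l<m<u$, and let $\Psi$ consist of all distributions on $[l,u]$ with median $m$. Then*

$$\mathcal R^{\rm s}_\infty(\Psi)=\max\left\{h\!\left(\frac{m+u}{l+m}\right),\ \frac12\,h\!\left(\frac ml\right)\right\}.$$

*(b) Let $0<v\le1/2$, and let $\Psi$ consist of all distributions on $[1-v,1+v]$ with mean 1. Then*

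$$h\!\left(\frac{2}{2-v}\right)\le\mathcal R^{\rm s}_\infty(\Psi)\le\frac v4.$$

*This is strictly below the value in (a) for the same range and $m=1$.*

Both upper bounds come from one observation. A known median or a known central mean lets the airline turn each factor into a fair coin, whatever the true distribution is. A policy that adapts only to these coins can absorb demand noise, while its reservations stay unrelated to the unknown distributions.

## 4 Polynomial algorithm design

If the mean is known, we solve $\mathrm{LP}(\boldsymbol\mu)$ and use the plan in the proof of Proposition 1. Further moments or symmetry may improve its guarantee, but they do not alter the plan.

Now suppose $\Psi$ is specified by points $l=u_0<\dots<u_J=u$, with $l>0$, and by the probabilities $w_j$ of the intervals $[u_{j-1},u_j)$, the last of which is closed. Range information is the case $J=1$. Maximize $\alpha$ over static plans $(\sigma,y)$, vectors $\lambda,\nu\ge0$, and auxiliary variables $\kappa,\zeta$, subject to

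$$\begin{aligned}
&\nu_t+\lambda\cdot a_{tp}\ge\alpha r_{tp},\qquad \kappa_{tpi}\le\sigma_{tp}u_i,\qquad \kappa_{tpi}\le y_{tp},\\
&\zeta_{tj}\le\sum_pr_{tp}\kappa_{tpi}-\nu_tu_i\quad(i=j-1,\,j),\qquad \sum_{t,j}w_j\zeta_{tj}\ge\lambda\cdot c.
\end{aligned}\tag{5}$$

**Theorem 4** *If $\Psi$ fixes the mean, or is specified by a range and quantiles as above, a static plan with regret at most $H(\Psi)$ is obtained from one linear program. The program has $O(I+J\sum_t|\Phi_t|)$ variables and constraints, with $J=1$ for a known mean.*

*Proof* The known-mean case was treated above. In the quantile case, the bracket in (4) is a continuous concave function $\psi_t$ of $\varepsilon$. Thus

$$\inf_{F\in\Psi}E_F\psi_t=\sum_jw_j\min\{\psi_t(u_{j-1}),\psi_t(u_j)\},$$

and (5) is equivalent to (4). By Proposition 1, the optimal $\alpha$ is at least $1-H(\Psi)$, and the resulting plan earns at least $\alpha\,\mathrm{LP}(\boldsymbol\mu)$. Apply (3). $\square$

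## 5 Numerical illustration

### 5.1 Input parameters

We evaluate the formulae on the range $[1-v,1+v]$ used by Feng et al., with median or mean equal to 1. No simulation is involved.

For comparison, we include an instance with one leg and two periods. Rescale the range to $[1,\theta]$ and take capacity $\theta$. Period 1 has price $f=1/(1+\sqrt\theta)$, nominal demand $\theta$ and factor 1. Period 2 has price 1 and nominal demand 1. Suppose the airline keeps an expected capacity $y$ for period 2. Its regret is at least $f(y-1)/\sqrt\theta$ if $\varepsilon_2=1$, and at least $f(\theta-y)/\sqrt\theta$ if $\varepsilon_2=\theta$. Averaging gives the lower bound $(\sqrt\theta-1)/(2\sqrt\theta)$.

### 5.2 Results and implications

**Table 1** Worst-case minimax regret on single-itinerary instances (%)

| Information | Dependence | $v=0.1$ | $v=0.3$ | $v=0.5$ |
|---|---|---|---|---|
| Range | Unknown or independent | 5.01 | 15.35 | 26.79 |
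| Range and median | Unknown | 5.00 | 15.00 | 25.00 |
| Range and mean | Unknown | 5.00 | 15.00 | 25.00 |
| Range and median | Independent | 2.50 | 7.54 | 12.70 |
| Range and mean (bounds) | Independent | 1.28–2.50 | 4.06–7.50 | 7.18–12.50 |
| Range; one leg, two periods (lower bound) | Unknown or independent | 4.77 | 13.31 | 21.13 |

Under unknown dependence, a central median or mean barely improves the guarantee, and the airline should measure dispersion. Under independence, either statistic removes about half of the regret or more. The last row shows that, for range information, much of the worst case is already present on a single leg.

## 6 Conclusion

With unknown dependence, the worst-case cost of partial information is the largest Pietra index that the information permits, and a static plan attains it. With independent periods, the cost is within a factor of four of $h(\theta(\Psi))$. On single-itinerary instances it is known exactly for a range and a median. The worth of a statistic therefore depends heavily on whether the periods can be assumed independent.

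The results have two limitations. The networks in Proposition 2 are very large, and an adaptive policy may do much better than the worst case on a particular network. Also, we have not found $\mathcal R_\infty(\Psi)$ exactly for general $\Psi$. The case of a known range and mean remains open within the bounds given above.

## Appendix 1

**Table 2** Closed-form formulae for Theorem 1, with $0<l<u$

| Information | $H(\Psi)$ |
|---|---|
| Range $[l,u]$ | $h(u/l)$ |
| Range and mean $\mu$ | $(u-\mu)(\mu-l)/(\mu(u-l))$ |
| Range and symmetry about $\mu$ | $\min\{\mu-l,u-\mu\}/(2\mu)$ |
| Range and median $m$ | $\max_{0\le\tau\le1}\{\tau-S_\tau/(S_\tau+U_\tau)\}$ |
| Range $[1-v,1+v]$ and median 1 | $v/2$ |
| Mean and coefficient of variation $s$ | $s/2$ if $s\le1$; $s^2/(1+s^2)$ if $s\ge1$ |

Here $S_\tau=l\min\{\tau,\frac12\}+m(\tau-\frac12)^+$ and $U_\tau=m(\frac12-\tau)^++u\min\{1-\tau,\frac12\}$.

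If a law on $[A,B]$, with $A>0$, has mean $\mu=A+q(B-A)$, convexity gives

$$E(\mu-\varepsilon)^+\le q(1-q)(B-A)\le h(B/A)\,\mu. \tag{A-1}$$

The first inequality is tight for a law on $\{A,B\}$, and the second is tight at $\mu=\sqrt{AB}$. This proves the first two rows. The third follows from $|\varepsilon-\mu|\le\min\{\mu-l,u-\mu\}$, with equality for a two-point law.

For the median, let $Q$ be the quantile function, so that $H(F)=\max_\tau\{\tau-\int_0^\tau Q/\mu_F\}$. The bounds $\int_0^\tau Q\ge S_\tau$ and $\int_\tau^1Q\le U_\tau$ hold and can be approached simultaneously. This proves the fourth row.

In the centered case, put $q=\min\{\tau,1-\tau\}$. The maximand is $qv(\frac32-q)/(1\pm v(\frac12-q))$, which equals $v/2$ at $q=\frac12$. It never exceeds $v/2$, because

$$2q(\tfrac32-q)=1-(1-2q)(1-q)\le1-v(\tfrac12-q).$$

The last row is Scarf's (1958) bound. Normalize $\mu=1$. For $s\le1$, use $E|\varepsilon-1|\le s$, which is tight on $\{1-s,1+s\}$. For $b=1+s^2\ge2$, use $\min\{\varepsilon,1\}\ge(2b\varepsilon-\varepsilon^2)/b^2$, which is tight on $\{0,b\}$.

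## Appendix 2

### Proof of Proposition 2

*Step 1: levels.* Let $Q$ be the left-continuous quantile function of $F$. Fix $M>0$, numbers $\eta,\delta\in(0,1)$, an integer $n$, a prime $P$, and a multiple $q\in[0,1]$ of $1/P$. Call a level $j\in\{0,\dots,P-1\}$ *high* if $j\ge P(1-q)$. Set

$$m_j=\min\{M,Q((j+1)/P)\},\qquad \bar\mu=\frac1P\sum_jm_j.$$

For $j\le P-2$ we have $m_j/P\le\int_{(j+1)/P}^{(j+2)/P}Q$. Hence $0<\bar\mu\le\mu+M/P$.

The horizon consists of $n$ blocks of $N$ periods, so $T=nN$. Identify the periods with distinct elements of a field of characteristic $P$ and size between $T$ and $PT$. Fix a nonzero $\mathbb Z_P$-linear map from this field to $\mathbb Z_P$. Let $\Xi$ be the set of polynomials of degree less than $k$ over the field. For $\xi\in\Xi$, let $\xi_t\in\mathbb Z_P$ be the image of $\xi(t)$. Then $|\Xi|\le(PT)^k$. By interpolation, a uniform $\xi$ makes the $\xi_t$ uniform and $k$-wise independent.

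For each period $t$ in block $s$ and each word $w\in\{0,1\}^{s-1}$, choose $g_{w,t}\in\mathbb Z_P$. For $b\in\{0,1\}^n$, define

$$\ell_t(\xi,b)=\xi_t+g_{(b_1,\dots,b_{s-1}),t}\pmod P.$$

For large $N$, we can choose $g$ so that the following hold in every block $s$, for all $\xi,\xi',b,b',j,j'$:

(i) at most $(1+\delta)N/P$ periods have $\ell_t(\xi,b)=j$;

(ii) if $b$ and $b'$ differ before position $s$, at most $(1+\delta)N/P^2$ periods have both $\ell_t(\xi,b)=j$ and $\ell_t(\xi',b')=j'$.

Indeed, choose the entries of $g$ independently and uniformly. Each count is then binomial, with mean $N/P$ in (i) and $N/P^2$ in (ii). By Hoeffding's inequality, each requirement fails with probability at most $\exp(-2\delta^2N/P^4)$. There are at most $2n4^nP^2|\Xi|^2$ requirements, a number polynomial in $N$. So for large $N$ all hold with positive probability. Fix such $N$ and $g$.

*Step 2: the network and the laws.* Write $|b|=\sum_sb_s$. For each pair $(\xi,b)$, create a leg of capacity

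$$(1+\delta)N\bar\mu\,(q|b|+1).$$

The product of period $t$ in block $s$ uses one unit of this leg exactly when $b_s=1$ and $\ell_t(\xi,b)$ is high. One further leg, of capacity $(1+\delta)T\bar\mu$, is used by every product.

Under the law $\mathbb P_b$, draw $\xi$ uniformly, draw independent uniform variables $V_t$ on $(0,1)$, and set

$$\varepsilon_t=Q\big((\ell_t(\xi,b)+V_t)/P\big).$$

These factors have marginal $F$ and are $k$-wise independent. Under the prior, the bits $b_s$ are independent and equal 1 with probability $\eta$.

*Step 3: the ideal decision-maker.* Under $\mathbb P_b$, sell $\min\{\varepsilon_t,M\}$ in blocks with $b_s=0$, and nothing in the other blocks. Each sale is at most $m_{\ell_t(\xi,b)}$. By (i), a block sells at most $(1+\delta)N\bar\mu$, so the common leg is respected.

A leg $(\xi',b')$ is loaded only by blocks with $b_s=0$ and $b'_s=1$. There are at most $|b'|$ such blocks. For at most one of them do $b$ and $b'$ agree before position $s$, namely the first position at which they differ. That block contributes at most $(1+\delta)N\bar\mu$. By (ii), each of the others contributes at most

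$$\sum_j\sum_{j'\text{ high}}m_j\,\frac{(1+\delta)N}{P^2}=(1+\delta)N\bar\mu q.$$

All capacities are thus respected almost surely. The prior average of OPT is therefore at least $T(1-\eta)L_F(M)$.

*Step 4: the airline.* Fix a policy, and draw $b$ from the prior. Let $Y_s$ be the sales in those periods of block $s$ where $\ell_t(\xi,b)$ is high. This variable is a function of $\xi$, $V$, $b_1,\dots,b_{s-1}$ and the policy's randomization. It is therefore independent of $b_s$.

The capacity of the leg indexed by the realized pair $(\xi,b)$ requires

$$\sum_sb_sY_s\le(1+\delta)N\bar\mu\,(q|b|+1).$$

Taking expectations and dividing by $\eta$ gives $\sum_sEY_s\le(1+\delta)T\bar\mu\,(q+1/(\eta n))$. The other sales are bounded by demand, and $E[\varepsilon_t\mathbf 1\{\ell_t\text{ not high}\}]=\int_0^{1-q}Q$. The average revenue per period is thus at most

$$\int_0^{1-q}Q+(1+\delta)\bar\mu\Big(q+\frac1{\eta n}\Big). \tag{A-2}$$

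*Step 5: the parameters.* Choose $M$ large and $\eta$ small, so that (a) holds. Put $q^*=F((\mu,\infty))$ and note that $\int_0^{1-q^*}Q+q^*\mu=L_F(\mu)$. Next take $P$ large, $q$ within $1/P$ of $q^*$, $\delta$ small and $n$ large. Then (A-2) gives (b), and the common leg gives (c). $\square$

For $0<A<B$, let $\mathcal I(A,B)$ denote the instance of Proposition 2 for the law $F^\circ$ on $\{A,B\}$ with mean $\mu^\circ=\sqrt{AB}$. Its prior induces a distribution on sequences $e\in\{A,B\}^T$. By (A-1) and (3),

$$L_{F^\circ}(\mu^\circ)=(1-h(B/A))\mu^\circ,\qquad E\,\mathrm{LP}(e)\ge T(\mu^\circ-\gamma). \tag{A-3}$$

### Proof of Theorem 2

*Lower bound.* Fix $F,G\in\Psi$ and $y>0$ with $A=L_G(y)<B=L_F(y)$. Replace each period of $\mathcal I(A,B)$ by a group of $K$ periods with the same itinerary and nominal demand $1/K$. Give each new period an additional leg of its own, with capacity $y/K$. Given $e$, let all factors be independent. In group $t$, their law is $F$ if $e_t=B$ and $G$ if $e_t=A$.

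The quantity that group $t$ can sell under the additional legs has mean $e_t$ and standard deviation at most $y/\sqrt K$. The ideal decision-maker knows $e$. It can sell in each group until it reaches the quantity prescribed by a solution of $\mathrm{LP}(e)$, and so earns at least $\mathrm{LP}(e)-Ty/\sqrt K$.

For any policy of the airline, let $x_t(e)$ be its expected sales in group $t$. This depends only on $e_1,\dots,e_t$ and is at most $e_t$. The vector $x(e)$ respects the original capacities. So $x$ is a policy for $\mathcal I(A,B)$, and its average revenue is at most $T(L_{F^\circ}(\mu^\circ)+\gamma)$.

Use (A-3), and let $K\to\infty$ and then $\gamma\to0$. This gives $\mathcal R^{\rm s}_\infty(\Psi)\ge h(B/A)$. Now take the supremum over $F,G,y$.

*Upper bound.* The bound $H(\Psi)$ follows from Proposition 1. Let $\theta<\infty$. For a function $U$ of the remaining capacity $z$, put

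$$(\mathcal T_tU)(z,e)=\max\Big\{\sum_pr_{tp}x_p+U\Big(z-\sum_pa_{tp}x_p\Big):\ x\ge0,\ \sum_px_p\le e,\ \sum_pa_{tp}x_p\le z\Big\}.$$

Fix the true laws $F_t$. Set $V_{T+1}=W_{T+1}=0$ and

$$V_t(z)=\inf_{G\in\Psi}E_G(\mathcal T_tV_{t+1})(z,\varepsilon),\qquad W_t(z)=E_{F_t}(\mathcal T_tW_{t+1})(z,\varepsilon).$$

By backward induction, these functions are bounded, nondecreasing, concave and upper semicontinuous on $[0,c]$. The maxima are therefore attained. The policy that attains $\mathcal T_tV_{t+1}$ does not depend on the $F_t$, and it earns at least $V_1(c)$. Also $W_1(c)=\mathrm{OPT}$. It suffices to prove $V_t\ge W_t/\theta$.

Assume this for $t+1$, fix $z$, and let $\Delta(e)=(\mathcal T_tW_{t+1})(z,e)-W_{t+1}(z)$. Consumption cannot increase $W_{t+1}$, and $1/\theta\le1$. Hence

$$(\mathcal T_tV_{t+1})(z,e)\ge\big(\mathcal T_t(W_{t+1}/\theta)\big)(z,e)\ge W_{t+1}(z)/\theta+\Delta(e).$$

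The function $\Delta$ is bounded, concave and nondecreasing, with $0\le\Delta(e)\le e\max_pr_{tp}$. Thus $\Delta(e)=\int\min\{e,y\}\,\beta(dy)$ for a nonnegative measure $\beta$ on $(0,\infty)$. For every $G\in\Psi$,

$$E_G\Delta=\int L_G\,d\beta\ge\frac1\theta\int L_{F_t}\,d\beta=\frac1\theta E_{F_t}\Delta.$$

This completes the induction. Finally, $1-1/\theta\le4h(\theta)$ because $(\sqrt\theta+1)^2\le4\theta$. $\square$

### Proof of Theorem 3

We first turn a fair coin into a policy.

**Lemma 1** *Let $\Psi$ be a convex set of laws on $[l,u]$, with $l>0$. Let $\phi:[l,u]\to[0,1]$ be nondecreasing, with $E_G\phi(\varepsilon)=\frac12$ for all $G\in\Psi$. Put $e_0=2E_G[\varepsilon(1-\phi)]$ and $e_1=2E_G[\varepsilon\phi]$. Suppose that $R\in[0,1]$ satisfies, for every $G\in\Psi$,*

$$E_G(e_0-\varepsilon)^+\le Re_0,\qquad E_G\big((1-\phi)e_0+\phi e_1-\varepsilon\big)^+\le R\,\frac{e_0+e_1}2. \tag{A-4}$$

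*Then $\mathcal R^{\rm s}_\infty(\Psi)\le R$.*

*Proof* Let $\Pi_t(X,e)$ be the largest revenue in period $t$ from selling at most $X$ units of the itinerary when the factor is $e$. It is jointly concave and equals $e\,\varrho(X/e)$. Here $\varrho$ is concave, nondecreasing, piecewise linear and eventually constant, with $\varrho(0)=0$. Consequently,

$$\Pi_t(X,e)=\sum_i\beta_i\min\{X,D_ie\} \tag{A-5}$$

for finitely many positive $\beta_i,D_i$ depending on $t$.

*A class of policies.* Using auxiliary randomness, let $Z_t=1$ with probability $\phi(\varepsilon_t)$, and let $Z_t=0$ otherwise. Under every admissible product law, the $Z_t$ are independent fair coins. Let $\mathcal X$ be the polytope of reservations $X_t(Z_1,\dots,Z_t)\ge0$ that satisfy $\sum_tA_tX_t\le c$ for every coin sequence.

Given $X\in\mathcal X$, the airline reserves $E[X_t\mid\varepsilon_1,\dots,\varepsilon_t]$ units for period $t$ and sells them optimally. This is feasible, since it averages feasible reservations over the auxiliary randomness. By concavity, the airline earns at least

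$$f(X,\mathbf F)=\sum_tE\,\Pi_t\big((1-\phi(\varepsilon_t))X_t(Z_{<t},0)+\phi(\varepsilon_t)X_t(Z_{<t},1),\ \varepsilon_t\big),$$

where $\mathbf F=(F_t)$, and $Z_{<t}$ is uniform and independent of $\varepsilon_t\sim F_t$. This function is continuous and concave in $X$, and affine in $\mathbf F$.

Apply Fan's theorem to $\mathcal X$ and the finitely supported priors on $\mathbf F$. It then suffices to find, for each such prior, an $X\in\mathcal X$ with

$$f(X,\mathbf G)\ge(1-R)\,E\,\mathrm{OPT}(\mathbf F). \tag{A-6}$$

Here $G_t\in\Psi$ is the prior average of $F_t$.

*A bound on the benchmark.* Let $e_{t0},e_{t1}$ be computed from $G_t$. Since $\phi$ is nondecreasing, $e_{t0}\le e_{t1}$. The coin sequence $Z$ is independent of $\mathbf F$, so $E[\varepsilon_t\mid Z]=e_{tZ_t}$.

Take the conditional expectation, given $Z$, of the quantity sold by the ideal decision-maker in period $t$. It depends only on $Z_1,\dots,Z_t$, because later coins are independent of $\mathbf F$ and the past. These expectations form a point of $\mathcal X$. Jensen's inequality now gives

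$$E\,\mathrm{OPT}(\mathbf F)\le\max_{X\in\mathcal X}\sum_tE\,\Pi_t(X_t,e_{tZ_t}). \tag{A-7}$$

*The shape of a maximizer.* The right side of (A-7) is a dynamic program with concave value functions. At a given history, it maximizes $\Pi_t(X,e)-C(X)$ over an interval $[0,X_{\max}]$, where the opportunity cost $C$ is convex. The least maximizer is

$$X(e)=\min\{X:\varrho'_+(X/e)\le C'_+(X)\},$$

with right derivatives and the convention $C'_+(X_{\max})=\infty$. Since $\varrho'_+$ is nonincreasing and $C'_+$ is nondecreasing, $X(e)$ is nondecreasing and $X(e)/e$ is nonincreasing. Use this maximizer at every history.

*The comparison.* Fix a history and a term of (A-5), and drop the index $t$. Put $y_z=\min\{X(e_z)/D_i,\,e_z\}$ for $z=0,1$. Then

$$0\le y_0\le e_0,\qquad y_0\le y_1\le y_0e_1/e_0.$$

So $(y_0,y_1)$ lies in the triangle with vertices $(0,0)$, $(e_0,e_0)$ and $(e_0,e_1)$.

This term contributes $\beta_iD_i(y_0+y_1)/2$ to (A-7). Its contribution to $f(X,\mathbf G)$ is at least

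$$\beta_iD_i\Big[\frac{y_0+y_1}2-E_G\big((1-\phi)y_0+\phi y_1-\varepsilon\big)^+\Big].$$

The expectation is convex in $(y_0,y_1)$. By (A-4), it is at most $R(y_0+y_1)/2$ at the three vertices, and hence on the whole triangle. Summing over terms and averaging over histories proves (A-6). $\square$

*Part (a), upper bound.* Take $\phi=\mathbf 1\{\varepsilon\ge m\}$. Then $e_0$ and $e_1$ are the conditional means of the two halves. Only the lower half contributes to $E_G(e_0-\varepsilon)^+$, which is at most $\frac12h(m/l)e_0$ by (A-1).

Write $e_0=l+q_0(m-l)$ and $e_1=m+q_1(u-m)$. Let $q$ be the average of $q_0$ and $q_1$ with weights proportional to $m-l$ and $u-m$. By (A-1) and concavity, the second expectation in (A-4) is at most

$$\tfrac12\big[q_0(1-q_0)(m-l)+q_1(1-q_1)(u-m)\big]\le\tfrac12q(1-q)(u-l).$$

Also $e_0+e_1=l+m+q(u-l)$. Apply (A-1) on $[l+m,m+u]$. The last expression is then at most $h(\frac{m+u}{l+m})\frac{e_0+e_1}2$, and Lemma 1 gives the bound.

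*Part (a), lower bound.* The means in $\Psi$ approach both $(l+m)/2$ and $(m+u)/2$. Taking $y=u$ in the definition of $\theta(\Psi)$, Theorem 2 gives the first term.

For the second term, fix $m'\in(l,m)$. Split each period of $\mathcal I(l,m')$ into a group of $2K$ periods with nominal demand $1/(2K)$. Replace each leg $i$ by legs $(i,S)$, one for each choice $S$ of $K$ periods from every group. Leg $(i,S)$ has capacity $c_i/2$. It is used by those periods of $S$ whose original period used leg $i$.

Given $e\in\{l,m'\}^T$, let all factors be independent. In group $t$, they equal $e_t$ or $m$ with probability $\frac12$ each. These laws belong to $\Psi$. The ideal decision-maker earns at least $\mathrm{LP}(e)$ by spreading an optimal solution evenly over each group.

Fix a policy. Let $x^0_t(e)$ be twice its expected sales in the first $K$ periods of group $t$ that have factor $e_t$, using all such periods if there are fewer than $K$. Define $x^1_t(e)$ in the same way for factor $m$. The legs $(i,S)$ force both $x^0(e)$ and $x^1(e)$ to respect the original capacities. Moreover, $x^0_t(e)\le e_t$, and $x^0_t$ depends only on $e_1,\dots,e_t$. So Proposition 2(b) applies to $x^0$, and Proposition 2(c) applies to $x^1$.

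The expected number of other periods in a group is $E|\mathrm{Bin}(2K,\frac12)-K|\le\sqrt K$. Each sells at most $m/(2K)$. The average revenue is therefore at most

$$T\Big[\tfrac12\big(L_{F^\circ}(\mu^\circ)+\gamma\big)+\tfrac12(\mu^\circ+\gamma)+m/\sqrt K\Big].$$

Use (A-3), and let $K\to\infty$, then $\gamma\to0$, then $m'\uparrow m$. This gives the lower bound $\frac12h(m/l)$.

*Part (b).* For the lower bound, apply Theorem 2 with $y=1$, the point mass at 1, and the uniform law on $\{1-v,1+v\}$.

For the upper bound, write $\varepsilon=1+v\chi$, where $|\chi|\le1$ and $E\chi=0$. Put $\rho=E\chi^2$ and $\phi=(1+\chi)/2$. Then $e_0=1-v\rho$ and $e_1=1+v\rho$. The second expectation in (A-4) equals

$$v(1-\rho)E(-\chi)^+\le v(1-\rho)\sqrt\rho/2\le v/4.$$

The first equals $vE(-\rho-\chi)^+$. We claim that $E(-\rho-\chi)^+\le(2-\rho)/8$.

If $\rho\le\frac12$, the Cauchy–Schwarz inequality bounds this expectation by $(\sqrt{\rho+\rho^2}-\rho)/2$. The claim then reduces to $7\rho^2+4\rho-4\le0$, which holds.

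If $\rho\ge\frac12$, then on $[-1,1]$,

$$(-\rho-\chi)^+\le\frac{(1-\rho)(\chi-\rho)^2}{(1+\rho)^2}.$$

Indeed, the right side is convex and nonnegative, it equals the left side at $\chi=-1$, and its slope there is at least $-1$. Its expectation is $\rho(1-\rho)/(1+\rho)$. The claim then reduces to $7\rho^2-7\rho+2\ge0$, which always holds.

Since $v\le\frac12$, we have $(2-\rho)/8\le e_0/4$. Thus (A-4) holds with $R=v/4$, and Lemma 1 applies. Finally, the value in (a) is at least

$$h\Big(\frac{2+v}{2-v}\Big)=\frac{v/2}{1+\sqrt{1-v^2/4}}>\frac v4. \qquad\square$$
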